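# Outlier-Robust Second-Order Nonconvex Optimization with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding an approximate second-order stationary point (SOSP) of a stochastic objective in $D$ dimensions when an $\epsilon$-fraction of the samples is adversarially corrupted. Li, Cheng, Diakonikolas, Diakonikolas, Ge and Wright solved it in polynomial time with $\widetilde O(D^2/\epsilon)$ samples, assuming that gradients and Hessians have bounded covariance.

Under the same covariance assumptions, we show that curvature accuracy $\delta$, measured in units of the Hessian noise, costs only $\widetilde O(\epsilon^2D^2/\delta^6+D^{3/2}/\delta^2)$ samples. If the Hessian noise has operator norm at most $\Lambda$ in the same units, we reach the full accuracy of Li et al. with $\widetilde O(D/\epsilon+\min\{\Lambda^4,D\Lambda^2,D^2/\epsilon\})$ samples. We also prove a low-degree lower bound. At their gradient accuracy, it matches our sample complexity up to logarithmic factors, jointly in $D,\epsilon,\delta,\Lambda$, whenever $\epsilon\ge D^{-1/4}$. The main tool is a degree-four sum-of-squares certificate for sparse sums of random matrices that needs no moments beyond the second.

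## 1 Introduction

Training data may contain points that were corrupted by accident or planted by an attacker. Algorithmic robust statistics seeks efficient methods whose error under such corruption does not grow with the dimension; see [DK23]. We consider the minimization of a smooth nonconvex function $\bar f(x)=\mathbb E_{A\sim\mathcal G}f(x,A)$ over $x\in\mathbb R^D$ in the following model.

**Definition 1.1 (Strong Contamination).** Samples $A_1,\dots,A_n$ are drawn independently from $\mathcal G$. After seeing them, an adversary replaces at most $\epsilon n$ of them. The algorithm receives the resulting functions $f_i=f(\cdot,A_i)$.

A point $x$ is an *$(\epsilon_g,\epsilon_H)$-approximate SOSP* if $\|\nabla\bar f(x)\|\le\epsilon_g$ and $\nabla^2\bar f(x)\succeq-\epsilon_HI$. The second condition excludes strict saddle points.

Robust methods for first-order stationarity were given in [PSBR20, DKK+19]. Yin et al. [YCRB19] escape saddle points using robust gradients alone, with a curvature guarantee that deteriorates polynomially in $D$. Li et al. [LCD+23, Theorems 1.5 and 3.1] removed this dependence by estimating the Hessian as a vector in $\mathbb R^{D^2}$. They use $\widetilde O(D^2/\epsilon)$ samples, and they give a Statistical Query lower bound that is nearly quadratic in $D$ for constant $\epsilon$. We know of no later improvement of their theorem.

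For Gaussian covariance estimation [DHPT24] and Gaussian regression [ABCS26], efficient robust algorithms can use subquadratically many samples when $\epsilon$ is small. Those results rely on light tails, which sample Hessians need not have. This leads to the following question:

> *How many samples does an efficient algorithm need to find an approximate SOSP of prescribed accuracy, when the derivatives are only known to have bounded covariance?*

We give an algorithm with a polynomially better tradeoff between samples and accuracy, and a lower bound that matches it over a wide range of parameters.

### 1.1 Our Results and Contributions

**Assumption 1.2.** There is a compact set $\mathcal B$ of diameter at most $\gamma$ with the following properties.

1. On the convex hull of $\mathcal B$, we have $\bar f\ge f^*$ and $\|\nabla^2\bar f\|\le L_g$, and $\nabla^2\bar f$ is $L_H$-Lipschitz.
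2. For each $x\in\mathcal B$, the sample gradient and Hessian have means $\nabla\bar f(x)$ and $\nabla^2\bar f(x)$, and
$$\|\mathrm{Cov}(\nabla f(x,A))\|\le\sigma_g^2,\qquad \|\mathrm{Cov}(\mathrm{vec}\,\nabla^2f(x,A))\|\le\sigma_H^2 .$$

These are the covariance bounds of [LCD+23]. We do not need their Lipschitz and boundedness conditions on the individual functions $f(\cdot,A)$.

When the tails are lighter we can exploit this. Let $\Lambda\in[1,\infty]$ be any number such that
$$\Pr\big[\|\nabla^2f(x,A)-\nabla^2\bar f(x)\|>\Lambda\sigma_H\big]\le\epsilon\quad\text{for each }x\in\mathcal B .$$
The choice $\Lambda=\infty$ is always allowed. Gaussian Hessian noise has $\Lambda=O(\sqrt{D+\log(1/\epsilon)})$. All parameters are known to the algorithm.

**Theorem 1.3 (Main Theorem, informal).** *Suppose Assumption 1.2 holds and $\epsilon$ is at most a small constant. Let $\epsilon_g\ge C\sigma_g\sqrt\epsilon$, $\epsilon_H\ge C\sigma_H\sqrt\epsilon$ and $\delta=\min\{1,\epsilon_H/\sigma_H\}$. There is a polynomial-time algorithm that uses*
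$$n=\widetilde O\left(\min\left\{\frac{D\sigma_g^2}{\epsilon_g^2}+\frac{D^{3/2}}{\delta^2}+\frac{\epsilon^2D^2}{\delta^6},\ \ \frac D\epsilon+\frac{\epsilon^2\Lambda^2\min\{D,\Lambda^2\}}{\delta^4}\right\}\right)\tag{1}$$
*corrupted samples and, with high probability, finds an $(\epsilon_g,\epsilon_H)$-approximate SOSP unless an iterate leaves $\mathcal B$.*

The condition on the iterates also appears in [LCD+23]. We show that it holds automatically when $\bar f$ is large enough on the boundary of $\mathcal B$.

The bound (1) is never larger than $\widetilde O(D^2/\epsilon)$. The table compares the two results at gradient accuracy $\epsilon_g=\Theta(\sigma_g\sqrt\epsilon)$, omitting logarithms. In the last two rows we credit [LCD+23] with $D^2/\delta^2$, which follows by running their Hessian estimator at the inflated corruption level $\Theta(\delta^2)$.

| Accuracy $\delta$ | Conditions | [LCD+23] | Theorem 1.3 |
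|---|---|---|---|
| $\Theta(\sqrt\epsilon)$ | $\Lambda\le\sqrt D$ | $D^2/\epsilon$ | $D^2+D/\epsilon$ |
| $\Theta(\sqrt\epsilon)$ | $\Lambda\le(D/\epsilon)^{1/4}$ | $D^2/\epsilon$ | $D/\epsilon$ |
| $\epsilon^{1/4}$ | $\Lambda=\infty$, $\epsilon\ge D^{-1/2}$ | $D^2/\sqrt\epsilon$ | $\sqrt\epsilon\,D^2$ |
| constant | $\Lambda=\infty$, $\epsilon\ge D^{-1/4}$ | $D^2$ | $\epsilon^2D^2$ |

At this gradient accuracy, $\Omega(D/\epsilon)$ samples are necessary even without corruption: take $f(x,A)=\frac12\|x-A\|^2$ with Gaussian $A$. Our lower bound (Theorem 4.1) is evidence that efficient algorithms also need $\widetilde\Omega(n^*)$ samples, where
$$n^*=\frac{\epsilon^2}{\delta^4}\min\Big\{\Lambda^4,\ D\Lambda^2,\ \frac{D^2}{\delta^2}\Big\}.\tag{2}$$

The bound (1) equals $\widetilde O(D/\epsilon+n^*)$ if either $\delta\le D^{1/8}\sqrt\epsilon$ or $\Lambda\le\sqrt D/\delta$. The first condition holds for every $\delta\le1$ once $\epsilon\ge D^{-1/4}$. Outside these two ranges the term $D^{3/2}/\delta^2$ may dominate, and we do not know whether it is needed.

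When $\delta=\Theta(\sqrt\epsilon)$ and $\Lambda=\infty$, our bound coincides with that of [LCD+23]. In that case $n^*=\Theta(D^2/\epsilon)$, so the lower bound accounts for their factor $1/\epsilon$ as well.

### 1.2 Our Techniques

**Estimating the Hessian in operator norm.** Detecting negative curvature requires accuracy only in operator norm, whereas [LCD+23] estimates the Hessian in Frobenius norm. We first discard the $O(\delta^2)$-fraction of Hessians that lie far from the rest. This causes bias $O(\delta)$ and leaves deviations of Frobenius norm $O(D/\delta)$. A convex program then selects a large subset in which every $\epsilon n$ deviations have a sum of small operator norm. This property is a form of resilience [SCV18], and the difficulty is to certify it efficiently.

**Certificates.** When $\Lambda$ is small we use the spectrum of $\sum_iZ_i\otimes Z_i$, where $Z_i$ are the deviations. This certificate comes from tensor PCA [HSS15]. Under bounded covariance alone it is too weak, because a single term can have norm $D^2$.

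For that case we certify the Schatten-4 norm of $\sum_iw_iZ_i$ for sparse $w$. Certifying resilience through Schatten norms is an idea of [DHPT24], who treat outer products of subgaussian vectors. Sum-of-squares methods also give heavy-tailed covariance estimates at rate $D^{3/4}/\sqrt n$ under certifiable eighth moments [CHK+20]. With only second moments, the coefficient matrix of our quartic can have rare, very large entries. We rescale its rows and columns by data-dependent weights, and then certify that no sparse $w$ concentrates on the large weights. The analysis applies matrix concentration one index at a time, in the spirit of [BLNvH24].

**Lower bound.** We use a hidden-direction construction with moment matching, as in [DKS17]. Only a $q$-fraction of the sample Hessians carries noise, and the adversary spends its whole budget on them. Varying $q$ and the size of the noisy block gives the three terms in (2).

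### 1.3 Roadmap

Section 2 fixes notation and recalls two known results. Section 3 presents the algorithm and proves the main theorem from two bounds on certificates. Section 4 states the lower bound. The supplementary material contains the remaining proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote absolute constants that may change from line to line, and $\ell=\log(nD)$. Tuples indexed by a subset of $[n]$ are padded with zeros.

A *pseudo-expectation* $\widetilde{\mathbb E}$ is a linear functional on homogeneous quartic polynomials such that $\widetilde{\mathbb E}p^2\ge0$ for every quadratic form $p$. It satisfies the Cauchy–Schwarz inequality for vectors of quadratic forms. Optimizing a linear function over pseudo-expectations under linear constraints is a semidefinite program.

**Fact 2.1 (Robust Mean Estimation [DKP20, Theorems 1.3 and 1.4]).** *Let $C(D\log(2D)+\log(1/\xi))\le k\le cn$. Draw $n$ independent samples from a distribution on $\mathbb R^D$ with covariance at most $\sigma^2I$. There is a polynomial-time estimator such that, with probability at least $1-\xi$, its distance to the mean is at most $C\sigma\sqrt{k/n}$ after any replacement of at most $k$ samples.*

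**Fact 2.2 (Control by Two Points [Tal95, Theorem 3.1.1]).** *Let $Z=(Z_1,\dots,Z_n)$ have i.i.d. coordinates, and let $\Pr[Z\in\mathcal A]\ge1/2$. With probability at least $1-4\cdot2^{-k}$, there are $z',z''\in\mathcal A$ such that $Z_i\in\{z'_i,z''_i\}$ for all but at most $k$ indices.*

We also use the following Chernoff bound. If a sum of independent $[0,1]$-valued variables has mean at most $m$, then it exceeds $3m$ with probability at most $e^{-m}$.

## 3 General Robust Nonconvex Optimization

We use gradient steps and randomly signed curvature steps, following [LW23, LCD+23]. We round each step so that the iterates lie on a lattice. Let
$$h=\frac{\min\{\epsilon_g,\epsilon_H^2/L_H\}}{20L_g\sqrt D},$$
and let $[s]$ round each coordinate of $s$ toward zero to a multiple of $h$.

**Algorithm 1.** Start at $x_0\in\mathcal B$. For $t=0,1,\dots$:

1. Estimate the gradient by $\tilde g_t$, using Fact 2.1. If $\|\tilde g_t\|>\frac34\epsilon_g$, set $s_t=-[\tilde g_t/L_g]$.
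2. Otherwise, estimate the Hessian by $\tilde H_t$, using Algorithm 2 below. If $\tilde H_t\succeq-\frac34\epsilon_HI$, return $x_t$. If not, let $p_t$ be a unit eigenvector for its least eigenvalue, and set $s_t=\pm[\epsilon_Hp_t/L_H]$ with a uniformly random sign.
3. Set $x_{t+1}=x_t+s_t$.

Define
$$c_g=\frac{2\epsilon_g^2}{25L_g},\qquad c_H=\frac{\epsilon_H^3}{30L_H^2},\qquad M=\frac{30\epsilon_g^2}{\epsilon_H}\log\frac2\xi+\frac{\epsilon_g\epsilon_H}{L_H}.$$

**Theorem 3.1.** *Suppose Assumption 1.2 holds, $0<\epsilon\le c$, $\epsilon_g\ge C\sigma_g\sqrt\epsilon$ and $\epsilon_H\ge C\sigma_H\sqrt\epsilon$. Let $\xi\in(0,1)$. For a sample size as in (1), the following holds with probability at least $1-\xi$. Within*
$$1+\frac{2(\bar f(x_0)-f^*+M)}{\min\{c_g,c_H\}}$$
*iterations, Algorithm 1 either returns an $(\epsilon_g,\epsilon_H)$-approximate SOSP or leaves $\mathcal B$. On the same event, it does not leave $\mathcal B$ if $\bar f>\bar f(x_0)+M$ on $\partial\mathcal B$.*

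*Each iteration takes polynomial time. The notation $\widetilde O$ hides polylogarithmic factors in $D$, $1/\epsilon$, $1/\xi$ and $2+\gamma/h$.*

The theorem rests on the following estimator, which we state for $\sigma_H=1$.

**Theorem 3.2 (Robust Mean Estimation in Operator Norm).** *Let $H$ be a random symmetric $D\times D$ matrix with mean $\mu$ and $\|\mathrm{Cov}(\mathrm{vec}\,H)\|\le1$. Let $0<\delta\le1/10$, and let $k$ be an integer with $5D\le k\le\delta^2n$. Suppose that one of the following holds:*

*(a) $n\ge\ell^CD^{3/2}/\delta^2$ and $\delta^6n^3\ge\ell^Ck^2D^2$;*

*(b) $\Pr[\|H-\mu\|>\Lambda]\le\delta^2$ and $\delta^4n^3\ge\ell^2k^2\Lambda^2\min\{D,\Lambda^2\}$.*

*Draw independent copies $H_1,\dots,H_n$. With probability at least $1-Ce^{-k/2}$, after any replacement of at most $k$ of them, Algorithm 2 returns in polynomial time a matrix $\hat\mu$ with $\|\hat\mu-\mu\|\le C\delta$.*

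*Proof of Theorem 3.1.* Let $\mathcal X=\mathcal B\cap(x_0+h\mathbb Z^D)$, so that $|\mathcal X|\le(1+2\gamma/h)^D$. Put
$$k_0=C\big(D\log(2D)+\log(2|\mathcal X|/\xi)\big)=\widetilde O(D),\qquad k=\lceil\epsilon n+k_0\rceil .$$
At each $x\in\mathcal X$ we apply Fact 2.1 to the gradients. We apply Theorem 3.2 to the Hessians divided by $\sigma_H$, with $c\delta$ in place of $\delta$.

Either branch of (1) makes $k/n$ at most a small constant times $\min\{\delta^2,\epsilon_g^2/\sigma_g^2\}$. The first branch gives (a), because $\delta^6n^3\ge\ell^Ck^2D^2$ only requires $n=\widetilde\Omega(\epsilon^2D^2/\delta^6+D^{4/3}/\delta^2)$. The second branch gives $k\le3\epsilon n$, and hence (b).

By a union bound, with probability at least $1-\xi/2$ the two estimates have errors at most $\epsilon_g/4$ and $\epsilon_H/4$ at every point of $\mathcal X$. Fix such a sample and follow the algorithm until it returns or leaves $\mathcal B$. A returned point is then an $(\epsilon_g,\epsilon_H)$-approximate SOSP.

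Write $g_t=\nabla\bar f(x_t)$, and let $\tau\in[0,1]$ satisfy $x_t+\tau s_t\in\mathcal B$. In a gradient step, $s_t=-\hat g/L_g$ with $\|\hat g-g_t\|\le0.3\epsilon_g$ and $\|g_t\|\ge\epsilon_g/2$. Therefore
$$\bar f(x_t+\tau s_t)-\bar f(x_t)\le\tau\,\frac{\|\hat g-g_t\|^2-\|g_t\|^2}{2L_g}\le-\tau c_g.\tag{3}$$
In a curvature step, $s_t=\pm\epsilon_H\hat p/L_H$ with $\|\hat p\|\le1$ and $\|\hat p-p_t\|\le\epsilon_H/(20L_g)$. Thus $\hat p^\top\nabla^2\bar f(x_t)\hat p\le-\epsilon_H/2+\epsilon_H/10$, and
$$\bar f(x_t+\tau s_t)-\bar f(x_t)\le\tau\langle g_t,s_t\rangle+\frac{\epsilon_H^3}{L_H^2}\Big(\frac{\tau^3}6-\frac{\tau^2}5\Big)\le\tau\langle g_t,s_t\rangle-\tau^2c_H.\tag{4}$$

In (4), the variable $\langle g_t,s_t\rangle$ is conditionally symmetric and bounded by $b=\epsilon_g\epsilon_H/L_H$. So
$$\exp\Big(\frac{c_H}{b^2}\sum_j\big(\langle g_j,s_j\rangle-c_H/2\big)\Big),$$
with the sum over the curvature steps taken so far, is a supermartingale. By Ville's inequality it stays below $2/\xi$ with probability at least $1-\xi/2$. On this event, as long as the iterates are in $\mathcal B$,
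$$\bar f(x_t)\le\bar f(x_0)+(M-b)-\tfrac t2\min\{c_g,c_H\}.$$
This bounds the number of iterations. A step that leaves $\mathcal B$ meets $\partial\mathcal B$ at some point $x_t+\tau s_t$. By (3) and (4), the value of $\bar f$ there is at most $\bar f(x_0)+M$, which proves the last claim. ∎

### 3.1 Certificates for Sparse Sums

**Definition 3.3 (Certificate).** A *certificate* is a seminorm $N$ on $n$-tuples $Y=(Y_i)$ of symmetric matrices such that:

- $N$ is invariant under permutations and sign changes of the $Y_i$;
- $\|\sum_{i\in S}Y_i\|\le N(Y)$ whenever $|S|\le k$;
- $N$ can be evaluated to any accuracy in polynomial time.

By convexity and sign invariance, multiplying the $Y_i$ by scalars in $[-1,1]$ cannot increase $N$. We use two certificates, defined through variables $u\in\mathbb R^D$ and $w\in\mathbb R^n$:
$$N_2(Y)^2=k\max\Big\{\widetilde{\mathbb E}\sum_i(u^\top Y_iu)^2:\ \widetilde{\mathbb E}\|u\|^4\le1\Big\},$$
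$$N_4(Y)^4=\max\Big\{\widetilde{\mathbb E}\,\mathrm{tr}\Big(\sum_iw_iY_i\Big)^4:\ \widetilde{\mathbb E}\|w\|^4\le k^2,\ \ \widetilde{\mathbb E}\sum_iw_i^4\le k\Big\}.$$

Both maxima are semidefinite programs, and both have the required invariances. The bound on sparse sums follows by evaluating at a unit vector $u$ and using Cauchy–Schwarz, or by evaluating at $w=\mathbf 1_S$.

The function $N_2$ is a maximum of Euclidean seminorms. For $N_4$, let $X_1,\dots,X_4$ be symmetric matrices that are linear in $w$. The identity $\|X_1X_2\|_F^2=\langle X_1^2,X_2^2\rangle$ and two applications of Cauchy–Schwarz give
$$|\widetilde{\mathbb E}\,\mathrm{tr}(X_1X_2X_3X_4)|\le\prod_j(\widetilde{\mathbb E}\,\mathrm{tr}X_j^4)^{1/4}.$$
Expanding $\mathrm{tr}(X+X')^4$ now yields the triangle inequality.

In the next two statements, $Z_1,\dots,Z_n$ are i.i.d. symmetric matrices, not necessarily centered, with
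$$\mathbb E\langle Z_1,W\rangle^2\le\|W\|_F^2\quad\text{for all }W\in\mathbb R^{D\times D}.\tag{5}$$
We write $Z=(Z_i)$ and take $1\le k\le n$. Both statements are proved in Appendix B.

**Lemma 3.4.** *If $\|Z_1\|\le\rho$ almost surely and $\rho^2\le9nD$, then*
$$\mathbb EN_2(Z)^2\le kn+C\ell k\sqrt{n\rho^2\min\{D,\rho^2\}}.$$

**Proposition 3.5.** *If $\|Z_1\|_F\le\beta$ almost surely and $1\le\beta^2\le n\sqrt D$, then*
$$\mathbb EN_4(Z)^4\le Ck^2n^2+C\ell^C\big(k^2n\beta^2+k\beta(nD)^{3/2}\big).$$

Passing through the Frobenius norm would give $k^2\beta^4$ in place of $k^2n\beta^2$. That would lead to $\epsilon D^2/\delta^4$ samples, which is larger than $\epsilon^2D^2/\delta^6$ by the factor $\delta^2/\epsilon$.

### 3.2 From Certificates to an Estimator

In case (a) of Theorem 3.2, let $\|\cdot\|_\circ$ be the Frobenius norm, $\rho=D/\delta$ and $N=N_4$. In case (b), let $\|\cdot\|_\circ$ be the operator norm, $\rho=\min\{\Lambda,D/\delta\}$ and $N=N_2$. Since $\mathbb E\|H-\mu\|_F^2\le D^2$, in both cases
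$$\Pr[\|H-\mu\|_\circ>\rho]\le\delta^2 .$$

**Algorithm 2.** The input consists of symmetric matrices $Y_1,\dots,Y_n$.

1. Let $\mathcal J$ be the set of $i$ such that $\|Y_i-Y_j\|_\circ\le2\rho$ for more than $n/2$ indices $j$. Put $m=|\mathcal J|$ and identify $\mathcal J$ with $\mathbb Z/m\mathbb Z$.
2. Over $\pi\in[0,1]^{\mathcal J\times\mathcal J}$ with $\sum_{i,j}(1-\pi_{ij})\le4km$, minimize
$$\max_{r\in\mathbb Z/m\mathbb Z}N\big((\pi_{i,i+r}(Y_i-Y_{i+r}))_{i\in\mathcal J}\big)$$
to additive accuracy $\delta n$.
3. Return the average of the $Y_i$ over $\mathcal I=\{i\in\mathcal J:\sum_j\pi_{ij}\ge m/2\}$.

Step 2 minimizes an efficiently computable convex function over a polytope, so it takes polynomial time.

**Lemma 3.6 (Selection).** *Suppose that $\mathcal K\subseteq\mathcal J$ satisfies $|\mathcal J\setminus\mathcal K|\le2k\le m/4$ and $N((Y_i-\mu)_{i\in\mathcal K})\le\lambda$, where $\lambda\ge\delta n$. Then $|\mathcal J\setminus\mathcal I|\le8k$ and $N((Y_i-\mu)_{i\in\mathcal I})\le16\lambda$.*

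*Proof.* The indicator of $\mathcal K\times\mathcal K$ is feasible and has value at most $2\lambda$. So the computed $\pi$ has value at most $3\lambda$. Each row outside $\mathcal I$ contributes more than $m/2$ to $\sum(1-\pi_{ij})$, so there are at most $8k$ such rows.

Put $a_i=\frac1m\sum_{j\in\mathcal K}\pi_{ij}$. Then
$$a_i(Y_i-\mu)=\frac1m\sum_r\pi_{i,i+r}\mathbf 1_{\mathcal K}(i+r)\big[(Y_i-Y_{i+r})+(Y_{i+r}-\mu)\big].$$
Hence $N((a_i(Y_i-\mu))_i)\le3\lambda+\lambda$. Finally, $a_i\ge1/4$ for $i\in\mathcal I$. ∎

*Proof of Theorem 3.2.* Each of the three probabilistic events below depends only on the clean sample.

*Pruning.* With probability at least $1-e^{-k}$, at most $3\delta^2n$ clean samples have $\|H_i-\mu\|_\circ>\rho$. Then all but $4\delta^2n\le n/25$ inputs lie within $\rho$ of $\mu$. The set $\mathcal J$ contains these inputs, and every input in $\mathcal J$ lies within $3\rho$ of $\mu$. Put
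$$Z_i=(H_i-\mu)\mathbf 1\{\|H_i-\mu\|_\circ\le3\rho\}.$$
These matrices satisfy (5), and $Y_i-\mu=Z_i$ for every uncorrupted $i\in\mathcal J$.

*Selection.* In case (a), apply Proposition 3.5 with $\beta=3D/\delta$. We have $k\le\delta^2n$, $k^2D^2\le\ell^{-C}\delta^6n^3$ and $D^{3/2}\le\ell^{-C}\delta^2n$. So $\beta^2\le n\sqrt D$, and each term of the bound is $O(\delta^4n^4)$.

In case (b), we have $(3\rho)^2\le9D^2/\delta^2\le9nD$, and Lemma 3.4 gives $\mathbb EN_2(Z)^2=O(\delta^2n^2)$.

In both cases, $\Pr[N(Z)\le C\delta n]\ge1/2$ by Markov's inequality. Apply Fact 2.2 to this event. With probability at least $1-4\cdot2^{-k}$, all but $k$ of the $Z_i$ split into two sub-tuples, each with $N\le C\delta n$. Let $\mathcal K$ consist of the uncorrupted indices of $\mathcal J$ that belong to these sub-tuples. Lemma 3.6 gives
$$|\mathcal I|\ge n-12\delta^2n\ge n/2,\qquad N((Y_i-\mu)_{i\in\mathcal I})\le C\delta n.\tag{6}$$

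*Averaging.* Fix a $1/4$-net of the unit sphere with at most $9^D$ points. For $u$ in the net, put $z_i=u^\top(H_i-\mu)u$, $\tau=\sqrt{n/k}$ and $\tilde z_i=z_i\mathbf 1\{|z_i|\le\tau\}$. Then $\Pr[|z_i|>\tau]\le k/n$ and $|\mathbb E\tilde z_i|\le1/\tau$. By the Chernoff and Bernstein inequalities, with probability at least $1-4e^{-k}$,
$$\#\{i:|z_i|>\tau\}\le3k,\qquad\sum_i\tilde z_i^2\le3n,\qquad\Big|\sum_i\tilde z_i\Big|\le4\sqrt{kn}.$$
Since $k\ge5D$, this holds on the whole net with probability at least $1-4e^{-k/2}$.

Let $\mathcal I'$ be the set of uncorrupted $i\in\mathcal I$ with $|z_i|\le\tau$. It omits at most $4k$ elements of $\mathcal I$, and at most $16\delta^2n$ elements of $[n]$. By Cauchy–Schwarz,
$$\Big|\sum_{i\in\mathcal I'}z_i\Big|\le4\sqrt{kn}+\sqrt{16\delta^2n\cdot3n}\le C\delta n.$$
Splitting $\mathcal I\setminus\mathcal I'$ into four sets of size at most $k$ and using (6) gives $\|\sum_{i\in\mathcal I\setminus\mathcal I'}(Y_i-\mu)\|\le C\delta n$. So $|u^\top(\hat\mu-\mu)u|\le C\delta$ on the net. The operator norm of $\hat\mu-\mu$ is at most twice the maximum over the net. ∎

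## 4 Low-Degree Lower Bound for Finding an SOSP

**Basics on low-degree tests.** For two distributions $\mathbb P_0,\mathbb P_1$ on datasets, define
$$\mathrm{Adv}_t=\sup_{\deg p\le t}\frac{\mathbb E_1p}{\sqrt{\mathbb E_0p^2}}.$$
If $\mathrm{Adv}_t=1+o(1)$, then every polynomial of degree at most $t$ satisfies $|\mathbb E_1p-\mathbb E_0p|=o(\sqrt{\mathrm{Var}_0\,p})$. For polylogarithmic $t$ this is standard evidence of computational hardness [KWB19]. It is not a lower bound against all polynomial-time algorithms.

**Theorem 4.1.** *Let $2\sqrt\epsilon\le\delta\le1$, $\Lambda\ge1$ and $t\ge1$. Let $n^*$ be as in (2), and suppose $D/\epsilon\le n\le n^*/(64t^2)$. There are distributions $\mathbb P_0,\mathbb P_1$ on $n$-tuples of symmetric matrices with the following properties.*

1. *Except with probability $e^{-\epsilon n/6}$, each produces an $\epsilon$-corrupted sample from an instance of Assumption 1.2 with $\sigma_g=3\sqrt2$, $\sigma_H=\sqrt2$ and tail parameter $C\Lambda$.*
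2. *Every $(\delta/8,\delta/4)$-approximate SOSP has norm at most $1/4$ under $\mathbb P_0$, and norm greater than $1/4$ under $\mathbb P_1$.*
3. *$\mathrm{Adv}_t^2\le\exp(16t^2n/n^*)$.*

So an algorithm that finds such an SOSP distinguishes the two distributions, while polynomials of degree $t$ cannot do so when $n=o(n^*/t^2)$. The parameter $\delta$ here agrees with that of Theorem 1.3 up to a constant factor. The proof is in Appendix C.

# Supplementary Material

Appendix A collects matrix inequalities. Appendix B proves the two bounds on certificates, and Appendix C proves the lower bound.

## A Technical Preliminaries

All matrices below have dimension polynomial in $nD$. We write $a\lessapprox b$ for $a\le C\ell^Cb$, and use the same notation for the semidefinite order. A bound holds *with overwhelming probability* if its failure probability can be made smaller than any fixed inverse power of $nD$ by adjusting constants. The $\zeta_i$ are independent uniform signs.

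**Fact A.1 ([Tro15, Chapters 3, 4 and 6]).**

1. *(Lieb.) Independent bounded symmetric $p\times p$ matrices satisfy*
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum X_i-\sum\log\mathbb Ee^{X_i}\Big)\le p.$$
2. *(Khintchine.) Fixed matrices satisfy*
$$\mathbb E\Big\|\sum\zeta_iF_i\Big\|\le C\sqrt\ell\,\max\Big\{\Big\|\sum F_iF_i^\top\Big\|,\Big\|\sum F_i^\top F_i\Big\|\Big\}^{1/2}.$$
3. *(Bernstein.) Independent symmetric matrices of norm at most $a$ satisfy*
$$\mathbb E\Big\|\sum(X_i-\mathbb EX_i)\Big\|\le C\sqrt\ell\,\Big\|\sum\mathbb EX_i^2\Big\|^{1/2}+C\ell a.$$

If $0\preceq F\preceq aI$, then $\log\mathbb Ee^{F/a}\preceq2\mathbb EF/a$. Part 1 therefore gives a matrix Chernoff bound: independent matrices with $0\preceq F_i\preceq aI$ satisfy, with overwhelming probability,
$$\sum F_i\preceq2\sum\mathbb EF_i+C\ell aI.\tag{7}$$

**Lemma A.2 (Two Indices).** *Let $v(\alpha,\alpha')$ be a vector depending on two independent random variables, with $\|v\|^2\le a$. Suppose that averaging $vv^\top$ over either variable, with the other fixed, gives a matrix of norm at most $a/n$. Take $n$ independent copies of each variable and put $v_{jt}=v(\alpha_j,\alpha'_t)$. With overwhelming probability,*
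$$\Big\|\sum_{j,t}v_{jt}v_{jt}^\top\Big\|\lessapprox a+n^2\|\mathbb Evv^\top\|.$$

*Proof.* Put $F_j=\sum_tv_{jt}v_{jt}^\top$ and $G=\sum_t\mathbb E_\alpha v(\alpha,\alpha_t')v(\alpha,\alpha_t')^\top$. By (7), conditionally on $\alpha_j$, we have $\|F_j\|\le C\ell a$. Also by (7), $\|G\|\le2n\|\mathbb Evv^\top\|+C\ell a/n$. Given all the $\alpha_t'$, the matrices $F_j\mathbf 1\{\|F_j\|\le C\ell a\}$ are independent and have means at most $G$. Apply (7) to their sum. ∎

The next lemma replaces the bound $aI$ in (7) by a matrix that may depend on the data. Its proof adapts Rudelson's symmetrization argument [Rud99]. Similar maximal terms occur in noncommutative Rosenthal inequalities [JX08].

**Lemma A.3 (Random Envelope).** *Let $\phi(F)=\sup_{\mathsf T}\langle F,\mathsf T\rangle$, where $\mathsf T$ ranges over a fixed bounded set of positive semidefinite matrices. Let $F_i\succeq0$ be independent and bounded. Let $\Gamma\succ0$ be any random matrix with $F_i\preceq\Gamma$ for all $i$. Then*
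$$\mathbb E\phi\Big(\sum F_i\Big)\le2\phi\Big(\sum\mathbb EF_i\Big)+C\ell\,\mathbb E\phi(\Gamma).$$

*Proof.* Symmetrization gives
$$\mathbb E\phi\Big(\sum F_i\Big)\le\phi\Big(\sum\mathbb EF_i\Big)+2\mathbb E\phi\Big(\sum\zeta_iF_i\Big).$$
Condition on the $F_i$ and on $\Gamma$. Put $G_i=\Gamma^{-1/2}F_i\Gamma^{-1/2}$, so that $0\preceq G_i\preceq I$. Then $\log\mathbb E_\zeta e^{\zeta_iG_i/2}\preceq G_i^2/8\preceq G_i/8$.

Let $\tau$ be the positive part of $\lambda_{\max}(\sum\zeta_iG_i-\frac14\sum G_i)$. Fact A.1(1) gives $\mathbb E_\zeta\tau\le C\ell$. Since $\phi$ is sublinear and monotone,
$$\phi\Big(\sum\zeta_iF_i\Big)\le\tfrac14\phi\Big(\sum F_i\Big)+\tau\phi(\Gamma).$$
Take expectations and rearrange. ∎

**Lemma A.4 (Nonnegative Matrices).** *Let $F_t$ be independent bounded matrices with nonnegative entries. Let $a$ be the largest row or column sum of any $F_t$, and let $b$ be the largest row or column sum of $\sum_tF_t$. Then*
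$$\mathbb E\Big\|\sum_t(F_t-\mathbb EF_t)\Big\|\le C\sqrt\ell\,\mathbb E\sqrt{ab}.$$

*Proof.* Both $\sum F_tF_t^\top$ and $\sum F_t^\top F_t$ are symmetric and nonnegative, with row sums at most $ab$. So their norms are at most $ab$. Symmetrize and apply Fact A.1(2). ∎

## B Omitted Proofs in General Robust Nonconvex Optimization

Applying (5) to each entry shows that, for fixed matrices $U,V$,
$$\mathbb E\|UZ_1V\|_F^2\le\|U\|_F^2\|V\|_F^2.\tag{8}$$
In particular, $\mathbb EZ_1^2\preceq DI$.

### B.1 Proof of Lemma 3.4

The matrix $\widetilde{\mathbb E}(u\otimes u)(u\otimes u)^\top$ is positive semidefinite with trace at most one. We have two expressions for the same quartic:
$$(u^\top Z_iu)^2=\langle\mathrm{vec}\,Z_i,u\otimes u\rangle^2=(u\otimes u)^\top(Z_i\otimes Z_i)(u\otimes u).$$
Use the first, together with (5), for the mean, and the second for the fluctuation. This gives
$$N_2(Z)^2/k\le n+\Big\|\sum_i(Z_i\otimes Z_i-\mathbb EZ_i\otimes Z_i)\Big\|.$$
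Let $\nu=\rho^2\min\{D,\rho^2\}$. Then $\|Z_i\otimes Z_i\|\le\rho^2\le3\sqrt{n\nu}$ and $\|\mathbb EZ_i^2\otimes Z_i^2\|\le\rho^2\|\mathbb EZ_i^2\|\le\nu$. Fact A.1(3) finishes the proof. ∎

### B.2 Proof of Proposition 3.5

Every random quantity below is deterministically bounded by a polynomial in $nD$. So bounds that hold with overwhelming probability may be used inside expectations, at an additive cost of $O(1)$. Write $X=\sum_iw_iZ_i$.

Suppose first that $n>\beta^2$. By Lagrange's identity, $\|X\|_F^4-\mathrm{tr}X^4$ is a sum of squares. Also $\|X\|_F^4=(w\otimes w)^\top(G\otimes G)(w\otimes w)$, where $G$ is the Gram matrix of the $Z_i$. Hence $N_4(Z)^4\le k^2\|G\|^2$. By (5) and (7), $\|G\|\le2n+C\ell\beta^2$ with overwhelming probability, which proves the claim.

From now on assume
$$n\le\beta^2\le n\sqrt D,\qquad\text{and put}\quad\kappa=k^2+k\sqrt{nD^3}/\beta .$$
We must show that $\mathbb EN_4(Z)^4\lessapprox n\beta^2\kappa$. By (5), (7) and (8), with overwhelming probability,
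$$\Big\|\sum_i\mathrm{vec}\,Z_i(\mathrm{vec}\,Z_i)^\top\Big\|\lessapprox\beta^2,\qquad\Big\|\sum_iZ_i^2\Big\|\lessapprox nD.\tag{9}$$
For every feasible $\widetilde{\mathbb E}$, the matrix $(\widetilde{\mathbb E}w_i^2w_j^2)_{ij}$ is positive semidefinite with trace at most $k$. Its entries are nonnegative and sum to at most $k^2$.

**Step 1: Repeated indices.** Put $U_i=w_iZ_i$, $V=\sum U_i^2$, $a=\widetilde{\mathbb E}\,\mathrm{tr}X^4$ and $b=\widetilde{\mathbb E}\|V\|_F^2$. Let $p(w)$ be the part of the expansion of $\mathrm{tr}X^4$ with four distinct indices. By inclusion–exclusion, $\mathrm{tr}X^4-p$ is a linear combination, with absolute coefficients, of
$$\mathrm{tr}(VX^2),\quad\sum_i\mathrm{tr}(U_iXU_iX),\quad\mathrm{tr}V^2,\quad\sum_{i,j}\mathrm{tr}(U_iU_jU_iU_j),\quad\sum_i\mathrm{tr}U_i^4,\quad\sum_i\mathrm{tr}(U_i^3X).$$
We have
$$\sum_i\widetilde{\mathbb E}\|U_iX\|_F^2=\widetilde{\mathbb E}\langle V,X^2\rangle\le\sqrt{ab},\qquad\sum_{i,j}\widetilde{\mathbb E}\|U_iU_j\|_F^2=b.$$
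By Cauchy–Schwarz, the pseudo-expectations of the first two expressions are at most $\sqrt{ab}$ in absolute value. Those of the next three are at most $b$, and that of the last is at most $b+\sqrt{ab}$. Therefore
$$a\le2\widetilde{\mathbb E}p+Cb.$$

The nonnegative symmetric matrix $(\|Z_iZ_j\|_F^2)_{ij}$ has row sums at most $\beta^2\|\sum_jZ_j^2\|$. So by (9) and $\beta^2\le nD$,
$$b=\sum_{i,j}\|Z_iZ_j\|_F^2\,\widetilde{\mathbb E}w_i^2w_j^2\lessapprox k\beta^2nD\le n\beta^2\kappa.$$
It remains to bound $\mathbb E\max_{\widetilde{\mathbb E}}\widetilde{\mathbb E}p$.

**Step 2: Decoupling and reweighting.** Color the indices independently and uniformly with four colors. Let $p_{\rm col}$ keep the terms of $p$ whose first, second, third and fourth indices have colors $1,2,3,4$ respectively. Then $p=256\,\mathbb E_{\rm col}\,p_{\rm col}$, so it suffices to treat one fixed coloring. Add fresh copies of $Z_1$ to extend the four color classes to independent families $(P_i),(Q_j),(R_s),(S_t)$, each indexed by $[n]$.

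For a symmetric matrix $Y$, define a linear map on $\mathbb R^{n\times n}$ and its Gram operator by
$$\mathcal L_YT=\sum_{j,t}T_{jt}\,Q_jYS_t,\qquad K_Y=\mathcal L_Y^*\mathcal L_Y .$$
Let $m_{is}\in\mathbb R^{n^2}$ have entries $\mathrm{tr}(P_iQ_jR_sS_t)$, indexed by $(j,t)$. Since all four matrices are symmetric,
$$\langle m_{is},T\rangle=\langle P_i,\mathcal L_{R_s}T\rangle=\langle R_s,\mathcal L_{P_i}T\rangle.\tag{10}$$
Put
$$\Omega_{is}=\|m_{is}\|^2,\qquad\omega_{is}=1+\frac{\Omega_{is}}{n^2\beta^4},\qquad F=\sum_{i,s}\frac{m_{is}m_{is}^\top}{\omega_{is}}.$$

Let $\mathcal C$ be the set of $n\times n$ matrices with nonnegative entries, entry sum at most $k^2$, and nuclear norm at most $k$. Define
$$\psi(\Xi)=\max_{\Theta\in\mathcal C}\langle\Xi,\Theta\rangle,\qquad\phi(F)=\max\big\{\langle F,\mathsf T\rangle:\ \mathsf T\succeq0,\ (\mathsf T_{jt,jt})_{j,t}\in\mathcal C\big\}.$$
The function $\psi$ is sublinear and entrywise monotone. It satisfies
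$$\psi(\Xi)\le k^2\max|\Xi_{jt}|,\qquad\psi(\Xi)\le k\|\Xi\|.$$
A diagonal matrix with entries $\Xi_{jt}$ has $\phi$-value at most $\psi(\Xi)$.

Let $T_{jt}=w_jw_t$ if $j,t$ have colors $2,4$, and $T_{jt}=0$ otherwise. Zeroing rows and columns does not increase the nuclear norm, so $\mathsf T=\widetilde{\mathbb E}\,\mathrm{vec}\,T(\mathrm{vec}\,T)^\top$ is admissible in the definition of $\phi$. We have $p_{\rm col}=\sum w_iw_s\langle m_{is},T\rangle$, summed over $i,s$ of colors $1,3$. Cauchy–Schwarz gives
$$\widetilde{\mathbb E}p_{\rm col}\le\Big(\sum_{i,s}\omega_{is}\widetilde{\mathbb E}w_i^2w_s^2\Big)^{1/2}\langle F,\mathsf T\rangle^{1/2}\le\sqrt{\psi(\omega)\,\phi(F)}.\tag{11}$$
We will prove that $\mathbb E\psi(\omega)\lessapprox\kappa$ and $\mathbb E\phi(F)\lessapprox n^2\beta^4\kappa$.

**Step 3: Two spectral estimates.** We claim that, with overwhelming probability,
$$\sum_{j,s}\langle Q_jR_s,W\rangle^2\lessapprox n^2D\,\|W\|_F^2\quad\text{for all }W,\tag{12}$$
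and likewise for any two different families.

Apply Lemma A.2 to $v=\mathrm{vec}(QR)$ with $a=\beta^4$. By (5), averaging $vv^\top$ over one factor gives norm at most $\beta^2\le\beta^4/n$. By (5) and (8), averaging over both gives norm at most $D$. Since $\beta^4\le n^2D$, this proves (12).

Next we claim that, with overwhelming probability, every $Y\in\{P_i\}\cup\{R_s\}$ satisfies
$$K_Y\lessapprox\mathrm{diag}\big(n\beta^4+\|Q_jYS_t\|_F^2\big)_{j,t}.\tag{13}$$
Condition on $Y$, and apply Lemma A.2 with $a=1$ to
$$v=\frac{\mathrm{vec}(QYS)}{\sqrt{n\beta^4+\|QYS\|_F^2}}.$$
If $\|W\|_F=1$, then $\mathbb E_Q\langle QYS,W\rangle^2\le\|WSY\|_F^2\le\beta^4$. The same bound holds when we average over $S$ instead. So both partial averages of $vv^\top$ have norm at most $1/n$. By (8), the full average has norm at most $\beta^2/(n\beta^4)\le1/n^2$. Thus the Gram matrix of the $v_{jt}$ has norm $\lessapprox1$, which is (13).

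**Step 4: Sparse vectors cannot concentrate on large weights.** Put $\Xi_{jt}=\sum_s\|Q_jR_sS_t\|_F^2$. Given $Q$ and $S$, the matrix $\Xi$ is a sum over $s$ of independent nonnegative matrices. By (8), its conditional mean has entries at most $n\beta^4$.

By (9), the row and column sums of the $s$-th summand satisfy
$$\sum_t\|Q_jR_sS_t\|_F^2\lessapprox nD\|Q_jR_s\|_F^2,\qquad\sum_j\|Q_jR_sS_t\|_F^2\lessapprox nD\|R_sS_t\|_F^2 .$$
Each squared norm on the right is at most $\beta^4$. By (9) again, its sum over $s$ is $\lessapprox nD\beta^2$. So Lemma A.4 applies with $a\lessapprox nD\beta^4$ and $b\lessapprox(nD)^2\beta^2$, and
$$\mathbb E\psi(\Xi)\lessapprox k^2n\beta^4+k\beta^3(nD)^{3/2}=n\beta^4\kappa.\tag{14}$$

Now condition on $P,Q,R$. The matrix $\Omega$ is a sum over $t$ of independent nonnegative matrices, with entries $\sum_j\mathrm{tr}(P_iQ_jR_sS_t)^2$. By (5), its conditional mean is entrywise at most
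$$n\sum_j\|P_iQ_jR_s\|_F^2 .$$
As a matrix indexed by $(i,s)$, this bound has the same distribution as $n\Xi$.

By (12), the row and column sums of the $t$-th summand satisfy
$$\sum_{j,s}\mathrm{tr}(P_iQ_jR_sS_t)^2\lessapprox n^2D\|S_tP_i\|_F^2,\qquad\sum_{i,j}\mathrm{tr}(P_iQ_jR_sS_t)^2\lessapprox n^2D\|R_sS_t\|_F^2 .$$
So Lemma A.4 applies with $a\lessapprox n^2D\beta^4$ and $b\lessapprox n^3D^2\beta^2$. Together with (14), it gives
$$\mathbb E\psi(\Omega)\lessapprox n^2\beta^4\kappa+kn^{5/2}D^{3/2}\beta^3\le2n^2\beta^4\kappa .$$
Hence $\mathbb E\psi(\omega)\lessapprox\kappa$.

**Step 5: The reweighted matrix.** Put $\Xi'_{jt}=\sum_i\|Q_jP_iS_t\|_F^2$ and
$$\Delta=\mathrm{diag}(n\beta^4+\Xi_{jt}+\Xi'_{jt})_{j,t}.$$
By (14), $\mathbb E\phi(\Delta)\lessapprox n\beta^4\kappa$. By (13), all the $K_{P_i}$ and $K_{R_s}$ are $\lessapprox\Delta$. We now apply Lemma A.3 twice. On the exceptional events, we take $\Gamma$ to be a sufficiently large polynomial multiple of the identity.

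First condition on $P,Q,S$. Applying (5) to each entry of $\mathcal L_{R_s}T$, and then using (9), gives
$$\mathbb E_{R_s}\|\mathcal L_{R_s}T\|_F^2\le\Big\|\sum_{j,t}T_{jt}\,\mathrm{vec}\,Q_j(\mathrm{vec}\,S_t)^\top\Big\|_F^2\lessapprox\beta^4\|T\|_F^2$$
for all $T$. That is, $\mathbb E_{R_s}K_{R_s}\lessapprox\beta^4I$. Since $\phi(I)\le k^2$, Lemma A.3 with $\Gamma=C\ell^C\Delta$ yields
$$\mathbb E\phi\Big(\sum_sK_{R_s}\Big)\lessapprox n\beta^4k^2+\mathbb E\phi(\Delta)\lessapprox n\beta^4\kappa.\tag{15}$$

Next write $F=\sum_iF_i$, where $F_i=\sum_sm_{is}m_{is}^\top/\omega_{is}$. By the choice of $\omega$, each summand has norm at most $n^2\beta^4$. By (5) and (10), its mean over $R_s$ is at most $K_{P_i}$, and its mean over $P_i$ is at most $K_{R_s}$. Applying (7) conditionally on $P,Q,S$ gives
$$F_i\preceq2nK_{P_i}+C\ell n^2\beta^4I\lessapprox n\Delta\quad\text{for all }i.$$
Given $Q,R,S$, the $F_i$ are independent and have means at most $\sum_sK_{R_s}$. Lemma A.3 and (15) now give
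$$\mathbb E\phi(F)\lessapprox n\,\mathbb E\phi\Big(\sum_sK_{R_s}\Big)+n\,\mathbb E\phi(\Delta)\lessapprox n^2\beta^4\kappa .$$

By (11) and Cauchy–Schwarz, $\mathbb E\max_{\widetilde{\mathbb E}}\widetilde{\mathbb E}p_{\rm col}\lessapprox n\beta^2\kappa$. With Step 1, this proves the proposition. ∎

## C Low-Degree Lower Bound: Omitted Proofs

*Proof of Theorem 4.1.* Set
$$d=\lfloor\min\{D,\Lambda^2\}\rfloor,\qquad q=\min\{1,\max\{\delta^2,D/\Lambda^2\}\},\qquad a=\frac\delta{\sqrt q}\le1,\qquad\eta=\frac\epsilon{2q}\le\frac18.$$
Considering the cases $\Lambda^2\le D$ and $\Lambda^2>D$ separately gives $d/q\le\Lambda^2$ and $\epsilon^2d^2/(q\delta^4)\ge n^*/4$. Hence
$$E:=\frac{4nq\delta^4t^2}{\epsilon^2d^2}\le\frac{16t^2n}{n^*}\le\frac14 .$$
Since $\delta^2\ge4\epsilon$ and $n\ge D/\epsilon$, it follows that
$$nq\le d^2\le(\epsilon n)^2\qquad\text{and}\qquad q\le\epsilon d.\tag{16}$$

**Construction.** Let $G$ be a standard Gaussian element, for the Frobenius inner product, of the symmetric matrices supported on the first $d$ coordinates. Let $s\sim\mathrm{Bernoulli}(q)$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, once for the whole sample. Given $u$, the samples are independent copies of
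$$H=\frac s{\sqrt q}\,(G+\theta uu^\top),$$
where $s,G,\theta$ are independent. Under $\mathbb P_0$ we set $\theta=0$. Under $\mathbb P_1$ we set $\theta=a$ with probability $1-\eta$, and $\theta=-a(1-\eta)/\eta$ otherwise.

Let $\mathcal B$ be the ball of radius $3$, and let
$$f(x,H)=-\tfrac12x^\top Hx+\tfrac\delta4\big(\|x\|^2+\|x\|^4\big).$$

**Part 1.** Under $\mathbb P_0$ nothing is corrupted. Under $\mathbb P_1$ the clean distribution is the one with $\theta\equiv a$, and a sample differs from a clean one with probability $q\eta=\epsilon/2$. More than $\epsilon n$ samples differ with probability at most $e^{-\epsilon n/6}$.

Both clean distributions satisfy $\mathbb E\langle H,W\rangle^2\le(1+a^2)\|W\|_F^2\le2\|W\|_F^2$. This gives $\sigma_H^2=2$ and $\sigma_g^2=18$ on $\mathcal B$. The function $\bar f$ is a polynomial, so the smoothness conditions hold.

Finally, $\Pr[\|G\|>C\sqrt d]\le e^{-d}$ and $d/q\le\Lambda^2$. So by (16), $\|H-\mathbb EH\|$ exceeds $C\Lambda$ with probability at most $qe^{-d}\le\epsilon$.

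**Part 2.** Under $\mathbb P_0$ we have $\nabla\bar f(x)=\delta(\frac12+\|x\|^2)x$. So $\|\nabla\bar f(x)\|\le\delta/8$ forces $\|x\|\le1/4$. Under $\mathbb P_1$ the clean mean is $\delta uu^\top$. Every $x$ with $\|x\|\le1/4$ then satisfies
$$u^\top\nabla^2\bar f(x)u\le-\delta+\frac\delta2+3\delta\|x\|^2\le-\frac{5\delta}{16}<-\frac\delta4 .$$

**Part 3.** Consider testing a standard Gaussian vector against the same vector shifted by an independent bounded signal $X$. By [KWB19, Theorem 2.6], the squared advantage is $\sum_{j\le t}\mathbb E\langle X,X'\rangle^j/j!$, where $X'$ is an independent copy of $X$.

The indicators $s_i$ have the same law under both hypotheses. Conditioning on them and using Cauchy–Schwarz gives
$$\mathrm{Adv}_t^2\le\sum_{j\le t}\frac{\mathbb E\langle u,u'\rangle^{2j}\;\mathbb E\Sigma^j}{j!},\qquad\Sigma=\sum_is_i\theta_i\theta_i' .$$
All moments of $\Sigma$ are nonnegative, because $\mathbb E(\theta\theta')^j=(\mathbb E\theta^j)^2$. For $j\le t$ we have $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/d^j\le(t/d)^j$. Therefore
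$$\mathrm{Adv}_t^2\le\mathbb Ee^{t\Sigma/d}=\Big(1+q\sum_{j\ge1}\frac{(\mathbb E\theta^j)^2(t/d)^j}{j!}\Big)^n .$$

Put $\tau=a/\eta$ and $y=\tau^2t/d$. We have $\mathbb E\theta=0$, $\mathbb E\theta^2\le\eta\tau^2$ and $|\theta|\le\tau$. So $|\mathbb E\theta^j|\le\eta\tau^j$ for $j\ge2$.

Direct substitution gives $nq\eta^2y^2=E$. By (16), $y^2=4Enq/(\epsilon n)^2\le1$. We conclude that
$$\mathrm{Adv}_t^2\le\big(1+q\eta^2(e^y-1-y)\big)^n\le\exp(nq\eta^2y^2)=e^E\le\exp(16t^2n/n^*).\qquad∎$$
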